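# Optimal Online Bookmaking with Betting Limits: Below the Hermite Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online bookmaking, a bookmaker quotes $T$ successive odds vectors on an event with $K$ outcomes and accepts $T$ units of money from an adversarial gambler. Tal and Sabag (2025) solved the game in which each quote receives exactly one unit. Its regret is $(\beta_K+o(1))\sqrt T$, where $\beta_K\sim2\sqrt K$ is the largest root of the $K$-th Hermite polynomial. We determine how far this can be improved when the bookmaker, with the same number of quotes and the same total stake, decides when each betting round closes. The optimal regret is $(1+o(1))\sqrt{3KT}$ whenever $1\ll K\ll T$. An explicit rule with outcome-dependent betting limits attains this value, and the lower bound holds for every closing rule. For each fixed $K$, we identify the optimal regret factor $\alpha_K$ as the value of a Gaussian control problem. We show that $\alpha_2=\sqrt{2/\pi}$ and that $\alpha_K<\beta_K$ for all $K\ge2$.

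## 1. Introduction

A bookmaker controls its risk through the odds it quotes and through the amount of money it accepts before quoting again. The online bookmaking game of Bhatt, Ordentlich and Sabag (2025) isolates the first of these. In each of $T$ rounds, the bookmaker posts a probability vector $r$ on $K$ outcomes, and a gambler distributes one unit of money among the outcomes. A unit placed on outcome $k$ pays $1/(\Gamma r_k)$ if $k$ occurs, where $\Gamma$ is the overround. The *loss* is the largest total payout at $\Gamma=1$, and the *regret* is the loss minus $T$. A bookmaker with regret $R$ can offer the overround $1+R/T$ without risk.

Bhatt et al. showed that the optimal regret for $K=2$ is $\sqrt T$. Tal and Sabag (2025) found the optimal loss for every $K$ and $T$, and showed that the regret is asymptotic to $\beta_K\sqrt T$, with $\beta_K$ the largest root of the Hermite polynomial $\mathrm{He}_K$. These solutions are exact, so any improvement must use a freedom that the model leaves out.

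A round in this model aggregates all the bets received between two quotes, and the bookmaker need not wait for exactly one unit to arrive. It could, for example, requote after a small bet on a long shot and leave the odds standing after a larger bet on the favorite. We therefore keep the number of quotes, the total stake and the worst-case criterion, and let the bookmaker choose when rounds close. The size of a round then depends on the outcome backed in it, and the polynomial recursion that solves the unit-round game no longer applies.

Budgets on the number of decisions have been studied for experts by Altschuler and Talwar (2018) and for online convex optimization by Chen, Yu, Lawrence and Karbasi (2020). Our continuous durations, and our use of an adversary who moves only when the player does, follow the "fugal game" of Chen et al. They show that equal batches are optimal, up to rounding, for linear losses on a Euclidean ball of dimension at least two. For bookmaking, we find that equal batches are asymptotically suboptimal for every $K$. Our potentials are modeled on the barrier method of Batson, Spielman and Srivastava (2012), with inverse squares in place of reciprocals. Srivastava and Trevisan (2018) proved that method optimal for an online sparsification game, using polynomials of the same form as (1) below. Continuum limits of prediction games are studied by Drenska and Kohn (2020). For adaptively closed bookmaking rounds, we know of no earlier lower bound of the right order, and of no upper bound better than that of Tal and Sabag.

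**Contributions.**

- We prove upper and lower bounds for all $T$ and $K$. Together they show that the optimal regret is $(1+o(1))\sqrt{3KT}$ for $1\ll K\ll T$.
- We characterize the optimal regret factor $\alpha_K$ for every fixed $K$, evaluate it for $K=2$, and show that it always lies strictly below the Hermite root.
- We give an explicit algorithm that can start from any state, and a lower bound on the number of rounds needed from that state.
- We show that the gain requires outcome-dependent limits. If the size of each round is fixed when it opens, even adaptively, the loss of Tal and Sabag remains exactly optimal.

**Paper Structure.** Section 2 defines the game and Section 3 states the results. Section 4 contains the non-asymptotic proofs and reduces the fixed-$K$ theorem to three lemmas. Section 5 concludes. The appendices prove these lemmas and two propositions.

## 2. Problem Setting

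### 2.1 Preliminaries

**Notation.** Throughout, $K\ge2$. Subscripts on vectors denote coordinates, $e_k$ is a standard basis vector, and $\max s=\max_ks_k$. We write $\odot$ for the coordinatewise product, $\Delta$ for the probability simplex, and $\Delta^\circ$ for its points with positive entries. Vector inequalities are coordinatewise.

We use the following result only to compare the two games.

**Fact 1 (Tal and Sabag, 2025).** *In the unit-round game with $H$ rounds and previously committed payouts $s\in\mathbb R^K$, the optimal loss $L^\star_{H,K}(s)$ is the largest real root of*
$$(1-\partial_x)^H\prod_{k=1}^K(x-s_k).\tag{1}$$
*For $L^\star_{T,K}=L^\star_{T,K}(0)$, one has $(L^\star_{T,K}-T)/\sqrt T\to\beta_K$ as $T\to\infty$. Moreover, $\beta_K\sim2\sqrt K$.*

Tal and Sabag write (1) in elementary symmetric polynomials. Their form follows by expanding $(1-\partial_x)^H$.

### 2.2 Problem Formulation

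Time is measured in money received. For a total stake $\tau$, a *betting path* is a coordinatewise nondecreasing map $b:[0,\tau]\to\mathbb R_+^K$ with $\|b(t)\|_1=t$.

A *strategy with $H$ rounds* assigns to each path closing times $0=t_0<t_1<\dots<t_h=\tau$, with $h\le H$, and odds $r^1,\dots,r^h\in\Delta^\circ$. It must be causal: a path that agrees with $b$ on $[0,t_i]$ receives the same $t_0,\dots,t_i$ and the same $r^1,\dots,r^{i+1}$. Its loss from the initial state $s$ is
$$\max_k\Big(s_k+\sum_{i=1}^h\frac{b_k(t_i)-b_k(t_{i-1})}{r^i_k}\Big).\tag{2}$$
In particular, the bookmaker never refuses money.

Let $\mathcal V_H(s,\tau)$ be the infimum over strategies of the supremum of (2) over paths. It is positively homogeneous in $(s,\tau)$. The *optimal adaptive loss* and *regret* are
$$L^{\rm ad}_{T,K}=\mathcal V_T(0,T),\qquad R^{\rm ad}_{T,K}=L^{\rm ad}_{T,K}-T.$$
The unit-round game is the special case $t_i=i$.

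During play, $s$ denotes the payouts committed so far and $\tau$ the stake still to come. The gambler can always put all of $\tau$ on one outcome. Hence a strategy that guarantees loss $L$ maintains
$$s_k+\tau\le L\qquad\text{for all }k.\tag{3}$$

### 2.3 Betting Limits and Decisive Gamblers

Our upper bounds use one simple closing rule. The bookmaker announces *limits* $w\in(0,\infty)^K$ and closes the round when the amounts $m_k$ staked in it satisfy $\sum_km_k/w_k=1$. At that moment $m=q\odot w$ for some $q\in\Delta$. The new pair $(s,\tau)$ is therefore a convex combination of the $K$ pairs
$$\Big(s+\frac{w_k}{r_k}e_k,\ \tau-w_k\Big).\tag{4}$$

Our lower bounds use *decisive* gamblers, who back a single outcome throughout each round. Against them, any closing rule is described by the amounts $w_k\in(0,\tau]$ it accepts on each outcome before closing. The possible next pairs are again those in (4).

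## 3. Main Results

Our first result bounds the regret for all values of the parameters.

> **Theorem A (The Optimal Adaptive Regret).** *For all $T\ge1$ and $K\ge2$,*
> $$\Big(1-4\Big(\frac{\ln K}{K}\Big)^{1/3}\Big)\sqrt{3KT}\ \le\ R^{\rm ad}_{T,K}\ \le\ \sqrt{3KT}+3K.$$

The lower bound is informative only for large $K$. To treat each fixed $K$, define the convex set
$$\mathcal A=\Big\{a\in(0,\infty)^K:\ \sum_ka_k^{-2}\le1\Big\}.$$
Let $\xi^1,\xi^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^K$, and put
$$\alpha_K=\inf\ \mathbb E\max_k\frac1{\sqrt n}\sum_{i=1}^na^i_k\,\xi^i_k.\tag{5}$$
The infimum is over $n$ and over bounded measurable $\mathcal A$-valued functions $a^i$ of $\xi^1,\dots,\xi^{i-1}$. In words, a controller divides one unit of precision among $K$ Brownian motions in order to minimize their expected maximum.

> **Theorem B (The Asymptotic Regret Factor).** *For every $K\ge2$,*
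> $$\lim_{T\to\infty}\frac{R^{\rm ad}_{T,K}}{\sqrt T}=\alpha_K<\beta_K.$$
> *Moreover, $\alpha_2=\sqrt{2/\pi}$, $\alpha_K\le\sqrt{3K}$, and $\alpha_K/\beta_K\to\sqrt3/2$ as $K\to\infty$.*

As $\varepsilon\to0$, a risk-free overround $1+\varepsilon$ thus requires $(\alpha_K^2+o(1))/\varepsilon^2$ quotes, against $(\beta_K^2+o(1))/\varepsilon^2$ with equal rounds. The ratio is $2/\pi$ for two outcomes and tends to $3/4$ for many outcomes. No closing rule saves more.

The next statement locates the source of the gain.

**Proposition 2.** *If the bookmaker must fix the size of each round when the round opens, possibly as a function of all earlier bets, then its optimal loss is exactly $L^\star_{T,K}$.*

The results also apply to the original discrete game under a budget on odds changes.

**Proposition 3.** *Let $L^{\rm sw}$ be the optimal loss in the unit-round game with horizon $N$ when the odds may change at most $T-1$ times. Then*
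$$\frac NTL^{\rm ad}_{T,K}\le L^{\rm sw}\le\Big(\sqrt{\tfrac NTL^{\rm ad}_{T,K}}+\sqrt{KT}\Big)^2.$$
*In particular, for fixed $K$, if $T\to\infty$ and $N/T^2\to\infty$, then $L^{\rm sw}-N=(\alpha_K+o(1))N/\sqrt T$.*

Both propositions are proved in Appendix D.

### 3.1 The Bookmaking Strategy

Fix a target loss $L$. As in Tal and Sabag, call $v=L\mathbf 1-s$ the *residual loss vector*. The *margin* of outcome $k$ is $z_k=v_k/\tau-1$. The next theorem says that an outcome with a small margin $z_k$ costs about $3/z_k^2$ rounds, and that these costs add.

For $0\le x<\min_kv_k$, define
$$d_k(x)=\frac{3v_k(v_k+x)}{(v_k-x)^3},\qquad d(x)=\sum_kd_k(x),\qquad n_k(x)=\frac{v_k+x}{v_k-x}.$$

**Algorithm 1 (Bookmaking with Betting Limits).** Given $L$, $s$ and $\tau$, repeat the following steps.

1. Set $v=L\mathbf 1-s$. If $\sum_k\tau/v_k\le1$, post odds $r_k\propto1/v_k$ and keep the round open to the end.
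2. Otherwise, for each $k$, let $w_k$ be the least positive solution of $w\,d(\tau-w)=n_k(\tau-w)$.
3. Set $\bar r_k=d_k(\tau-w_k)/d(\tau-w_k)$. Post the odds $r=\bar r/\|\bar r\|_1$ with limits $w$.
4. When the round closes, update $s$ and $\tau$.

For $B>0$, let $\Psi_B(\phi)=0$ when $\phi\le B$, and otherwise let
$$\Psi_B(\phi)=\int_B^\phi\Big(1-\frac Bt\Big)^2dt=\phi-2B\ln\frac\phi B-\frac{B^2}\phi.$$
This function is nondecreasing, convex and continuously differentiable.

> **Theorem C (The Number of Rounds Needed from Any State).** *Fix $s$, $\tau>0$, $L$ and $H\ge1$.*
>
> *(i) If all $z_k>0$ and $3\sum_k(z_k^{-2}+z_k^{-1})\le H$, then Algorithm 1 uses at most $H$ rounds and has loss at most $L$.*
>
> *(ii) If some strategy with $H$ rounds guarantees loss $L$, then $z\ge0$, and for every $\delta\in(0,1]$,*
> $$H\ge\Psi_{6/\delta^2}\Big(3\sum_k(z_k+\delta)^{-2}\Big).$$

**Remark 4.** For intuition, suppose that all margins are small and comparable. To first order, Algorithm 1 then has $r_k\propto z_k^{-3}$ and $w_k\propto z_k^{-1}$. The limit on an outcome is thus roughly proportional to the cube root of its quoted probability.

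## 4. Proofs and Key Ideas

### 4.1 A Barrier for the Bookmaker

Put $\kappa(u)=3u/(1-u)^2$, which is increasing and convex on $[0,1)$. For $0<\tau<\min_kv_k$, define
$$\Phi(v,\tau)=\sum_k\kappa(\tau/v_k)=3\sum_k(z_k^{-2}+z_k^{-1}).$$
Then $\partial_\tau\Phi(v,\tau)=d(\tau)$. Each sublevel set of $\Phi$ is convex, because it is the cone over a sublevel set of a convex function of $v/\tau$.

**Lemma 5 (Validity of the Odds).** *In Step 2, each $w_k$ exists and lies in $(0,\tau)$. Moreover, $\sum_k\bar r_k\le1$.*

*Proof.* The function $w\,d(\tau-w)-n_k(\tau-w)$ is negative at $w=0$. At $w=\tau$ it equals $3\sum_j\tau/v_j-1>0$. This proves the first claim.

Order the outcomes so that $v_1\le\dots\le v_K$, and put $x_k=\tau-w_k$. Since $n_1\ge\dots\ge n_K$ pointwise, the first crossings satisfy $w_1\ge\dots\ge w_K$. Hence $x_1\le\dots\le x_K$.

The logarithmic derivative
$$\frac{d_k'(x)}{d_k(x)}=\frac1{v_k+x}+\frac3{v_k-x}$$
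is nonincreasing in $k$. Therefore $\Pi_k=(d_1+\dots+d_k)/d$ is nondecreasing in $x$. It follows that
$$\sum_k\bar r_k=\Pi_1(x_1)+\sum_{k\ge2}\big(\Pi_k(x_k)-\Pi_{k-1}(x_k)\big)\le\Pi_1(x_1)+\sum_{k\ge2}\big(\Pi_k(x_k)-\Pi_{k-1}(x_{k-1})\big)=1.\qquad\blacksquare$$

**Lemma 6.** *A round played by Steps 2–4 preserves $0<\tau<\min_kv_k$ and lowers $\Phi$ by at least one.*

*Proof.* Let $u\in[0,1)$ and $c=1-u$. Then $u<1-c^2/3$, and direct calculation gives
$$\kappa\Big(\frac u{1-c^2/3}\Big)-\kappa(u)=\frac{2u}c\cdot\frac{1-2c/3}{(1-c/3)^2}\le\frac{2u}c=\frac{1+u}{1-u}-1.\tag{6}$$

Suppose first that the gambler backs only outcome $k$. Put $x=\tau-w_k$ and $y=(v_k-x)^2/(3v_k)$. Then
$$y\,d_k(x)=n_k(x)=w_k\,d(x),$$
so $y=w_k/\bar r_k$. By Lemma 5, $r_k\ge\bar r_k$, so the new payout on $k$ is at most $y$. Apply (6) with $u=x/v_k$, for which $y/v_k=c^2/3$. We obtain $v_k-y>x$ and
$$\Phi(v-ye_k,x)\le\Phi(v,x)+n_k(x)-1=\Phi(v,x)+w_kd(x)-1\le\Phi(v,\tau)-1.$$
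The last step uses convexity in $\tau$. Since $\Phi$ decreases in $v$, the lemma holds for each pair in (4). Convexity of the sublevel sets extends it to all bets. $\blacksquare$

### 4.2 A Barrier for the Gambler

The next lemma finds an outcome on which no round size is of much use to the bookmaker.

**Lemma 7.** *Let $\tau>0$, $\delta\in(0,1]$ and $B=6/\delta^2$. Suppose that $z_j=v_j/\tau-1\ge\delta$ for all $j$, and that $\phi=3\sum_jz_j^{-2}>B$. For every $r\in\Delta^\circ$ there is an outcome $k$ with the following property.*

*Let $w\in(0,\tau]$, $v'=v-(w/r_k)e_k$ and $\tau'=\tau-w$. If $v'_k>\tau'$, then $\tau'>0$, and the value $\phi'$ computed from $(v',\tau')$ satisfies*
$$\phi'\ge\phi-(1-B/\phi)^{-2}.$$

*Proof.* Write $S_i=\sum_jz_j^{-i}$, $\lambda=(1-B/\phi)^{-1}$ and $c_j=1-r_j(1+z_j)$. Since $(1+z_j)z_j^{-2}\le B/3$,
$$\lambda\sum_jc_jz_j^{-2}\ge\lambda(S_2-B/3)=S_2=\sum_j\big(r_j(S_2+S_3)-z_j^{-3}\big).$$
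We can therefore choose $k$ with
$$r_k(S_2+S_3)-z_k^{-3}\le\lambda c_kz_k^{-2}.\tag{7}$$
Because $K\ge2$, the left side exceeds $r_k(z_k^{-2}+z_k^{-3})-z_k^{-3}=-c_kz_k^{-3}$. Hence $c_k>0$. Taking $w=\tau$ would give $v'_k=-\tau c_k/r_k<0=\tau'$, so $w<\tau$.

Put $\omega=w/\tau$ and $\eta=\omega/r_k$. For $j\ne k$, the quantity $1/z_j'=(1+z_j)/(z_j+\omega)-1$ is positive and convex in $\omega\in[0,1)$. Its square is also convex, and the tangent at $\omega=0$ gives
$$(z'_j)^{-2}\ge z_j^{-2}-2\omega\,(z_j^{-2}+z_j^{-3}).$$
For the chosen outcome, $0<z'_k=z_k-\eta c_k/(1-\omega)\le z_k-\eta c_k$. The series for $(1-t)^{-2}$ gives
$$(z'_k)^{-2}\ge z_k^{-2}+2\eta c_kz_k^{-3}+3X^2,\qquad X=\eta c_kz_k^{-2}.$$
Adding these inequalities and using (7), we obtain
$$\frac{\phi'-\phi}3\ge-2\eta\big(r_k(S_2+S_3)-z_k^{-3}\big)+3X^2\ge-2\lambda X+3X^2\ge-\frac{\lambda^2}3.\qquad\blacksquare$$

### 4.3 The Limiting Control Problem

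Let $\mathcal C$ be the class of convex, coordinatewise nondecreasing functions $F:\mathbb R^K\to\mathbb R$ with $F(s+c\mathbf 1)=F(s)+c$. These functions are 1-Lipschitz in the maximum norm. For a standard Gaussian vector $\xi$ and $\Lambda\ge\sqrt K$, define
$$P^a_\delta F(s)=\mathbb E\,F(s+\sqrt\delta\,a\odot\xi),\qquad G^\Lambda_\delta F(s)=\min_{a\in\mathcal A,\ \|a\|_\infty\le\Lambda}P^a_\delta F(s).$$
The operator $G^\Lambda_\delta$ preserves $\mathcal C$, because $P^a_\delta F(s)$ is jointly convex in $(s,a)$. Following the construction of Nisio (1976), set
$$U(\cdot,\sigma)=\inf_{n,\Lambda}\ (G^\Lambda_{\sigma/n})^n\max .$$
Backward induction in (5) gives $U(0,1)=\alpha_K$.

For $a\in\mathcal A$ with $\|a\|_\infty\le\Lambda$, we have $(G^\Lambda_\delta)^mF\le P^a_{m\delta}F$. Thus $(G^\Lambda_{\sigma/n})^n\max$ does not increase when $\Lambda$ grows or when $n$ is replaced by a multiple. So $U(\cdot,\sigma)$ is the decreasing limit along $n=j!$, $\Lambda=j$, and it belongs to $\mathcal C$.

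Jensen's inequality, the constant control $a=\sqrt K\,\mathbf 1$, and scaling give
$$\max s\le U(s,\sigma)\le\max s+K\sqrt\sigma,\qquad U(s,\sigma)=\sqrt\sigma\,U(s/\sqrt\sigma,1).\tag{8}$$
In particular, $U$ is jointly continuous. We also have
$$U(\cdot,\sigma+\delta)\le P^a_\delta U(\cdot,\sigma)\qquad\text{for all }a\in\mathcal A.\tag{9}$$
For rational $\delta/\sigma$, this follows by using the control $a$ during the first $n\delta/\sigma$ steps of length $\sigma/n$ and passing to the decreasing limit. Continuity gives the general case.

The following lemmas are proved in Appendices A–C. In all three, $K$ is fixed.

**Lemma 8.** *For every $s^0\in\mathbb R^K$, $\ \liminf_{T\to\infty}\big(\mathcal V_T(\sqrt T s^0,T)-T\big)/\sqrt T\ge U(s^0,1)$.*

**Lemma 9.** $\limsup_{T\to\infty}R^{\rm ad}_{T,K}/\sqrt T\le U(0,1)$.

**Lemma 10.** $U(0,1)<\beta_K$.

### 4.4 Proofs of Main Results

*Proof of Theorem C.* (i) Steps 2–4 run only when $\Phi\ge3\sum_k\tau/v_k>3$. Initially $\Phi\le H$, so by Lemma 6 they run at most $H-1$ times. In the final round $r_k\ge\tau/v_k$, so the remaining payout on outcome $k$ is at most $v_k$.

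(ii) Inequality (3) gives $z\ge0$. Let $\tau_0$ be the initial stake, and compute $v$, $z$ and $\phi$ using the raised target $L+\delta\tau_0$. By (3), $v_k\ge\tau+\delta\tau_0$ after every round. All margins therefore stay at least $\delta$ while $\tau>0$.

Let $B=6/\delta^2$. As long as $\Psi_B(\phi)>0$, the gambler backs the outcome given by Lemma 7. That round does not end the game. Since $\Psi_B'(\phi)=(1-B/\phi)^2$, convexity gives
$$\Psi_B(\phi')\ge\Psi_B(\phi)+\Psi_B'(\phi)(\phi'-\phi)\ge\Psi_B(\phi)-1.$$
The game ends within $H$ rounds, so the initial value of $\Psi_B(\phi)$ is at most $H$. $\blacksquare$

*Proof of Theorem A.* For $s=0$, $\tau=H=T$ and $L=T+R$, the condition of Theorem C(i) reads $R(R-3K)\ge3KT$. It holds for $R=\sqrt{3KT}+3K$.

For the lower bound, put $\eta=(\ln K/K)^{1/3}$. The regret is nonnegative by (3), so we may assume $\eta<1/4$.

Suppose first that $T\le K/5$. The gambler always backs an outcome with $r_k\le1/K$, and some round receives at least one unit. The regret is then at least $K-T\ge4K/5\ge\sqrt{3KT}$.

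Now let $T>K/5$, and suppose that some strategy guarantees regret $(1-4\eta)\sqrt{3KT}$. Apply Theorem C(ii) with $\delta=\eta\sqrt{3K/T}<1$. Then
$$B=\frac{2T}{K\eta^2}=\frac{2\eta T}{\ln K},\qquad3\sum_k(z_k+\delta)^{-2}=\frac T{(1-3\eta)^2}\ge(1+6\eta)T=:\phi_1.$$
Here $1<\phi_1/B\le K/12$. Consequently,
$$T\ge\Psi_B(\phi_1)\ge\phi_1-B\big(2\ln(K/12)+1\big)\ge\phi_1-2B\ln K=(1+2\eta)T,$$
a contradiction. $\blacksquare$

*Proof of Theorem B.* Lemmas 8–10 give the limit and the strict inequality. Letting $T\to\infty$ in Theorem A gives $\alpha_K\le\sqrt{3K}$ and $\alpha_K\sim\sqrt{3K}$. Fact 1 then gives the limiting ratio.

For $K=2$, every $F\in\mathcal C$ has the form $(s_1+s_2)/2+f(s_1-s_2)$ with $f$ convex. Thus $P^a_\delta F(s)$ is a nondecreasing function of $a_1^2+a_2^2$. The minimum of $a_1^2+a_2^2$ on $\mathcal A$ is $4$, so the constant control $(\sqrt2,\sqrt2)$ is optimal. Hence $\alpha_2=\frac12\mathbb E|2\xi_1|=\sqrt{2/\pi}$. $\blacksquare$

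## 5. Conclusions

The Hermite root is the optimal regret factor only for bookmakers whose round sizes ignore the bets placed within the round. Betting limits lower the factor to $\alpha_K$, and no closing rule lowers it further. For many outcomes, the best possible improvement is from $2\sqrt K$ to $\sqrt{3K}$.

We have not found a closed form for $\alpha_K$ when $K\ge3$, or an exact formula for the loss at finite $T$. We also do not claim that the error terms in Theorem A are sharp.

## Appendix A. Proof of Lemma 8

**Smoothing.** We use a mollification argument of the kind in Krylov (2000). Fix $\gamma>0$. Let $V(s,\sigma)$ be the average of $U(s+s',\sigma+\sigma')$ against a smooth density with compact support in $(-\gamma,\gamma)^K\times(0,\gamma^2)$.

Then $V(\cdot,\sigma)\in\mathcal C$. By (8), each derivative of $V$ of positive order is bounded on $\mathbb R^K\times[0,1]$, and
$$V(s,\sigma)\le\max s+\gamma+K\sqrt{\sigma+\gamma^2}.\tag{10}$$
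The function $V$ inherits (9). Letting $\delta\to0$ there gives $\partial_\sigma V\le\frac12\sum_ka_k^2\,\partial_k^2V$ for all $a\in\mathcal A$. For $y\in(0,\infty)^K$, the choice $a_k^2=y_k\sum_jy_j^{-1}$ yields
$$\Big(\sum_ky_k^{-1}\Big)^{-1}\partial_\sigma V\le\frac12\sum_ky_k\,\partial_k^2V.\tag{11}$$
Constants below may depend on $K$, $\gamma$ and $s^0$.

**A random gambler.** Fix a strategy that guarantees loss $L$ from $(\sqrt Ts^0,T)$. By Theorem A, we may assume $L=T+O(\sqrt T)$. In each round, with $w$ as in Section 2.3, put
$$y_k=w_k/r_k,\qquad\theta=\Big(\sum_ky_k^{-1}\Big)^{-1}.$$
The gambler backs outcome $k$ with probability $\theta/y_k$.

The conditional mean of the stake is $\theta$, and so is the conditional mean increase of every $s_k$. Hence each $L-s_k-\tau$ is a martingale, nonnegative by (3). The sum $\Theta$ of $\theta$ over all rounds played satisfies $\mathbb E\Theta=T$.

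**One round.** Let $Y=T^{1/8}$, $\bar y_k=\min(y_k,Y)$ and $\bar\theta=(\sum_k\bar y_k^{-1})^{-1}\le Y$. Start a clock at $\sigma=1$. In each round, before the outcome is drawn, replace $\sigma$ by $\sigma'=\sigma-\delta$, where
$$\delta=\min\{\theta\bar\theta/T,\ T^{-1/6},\ \sigma\}.$$

Write $\tilde V(s,\sigma)=\sqrt T\,V(s/\sqrt T,\sigma)$, and let $s'$ be the next state. Difference quotients of a convex function are nondecreasing, and $\sum_k\partial_kV=1$. Conditionally on the past, we therefore have
$$\begin{aligned}\mathbb E\tilde V(s',\sigma')-\tilde V(s,\sigma')&\ge\theta\sum_k\frac{\tilde V(s+\bar y_ke_k,\sigma')-\tilde V(s,\sigma')}{\bar y_k}\\&\ge\theta+\frac\theta{2\sqrt T}\sum_k\bar y_k\,\partial_k^2V-O\Big(\frac{\theta Y^2}T\Big),\end{aligned}$$
with derivatives evaluated at $(s/\sqrt T,\sigma')$. Next apply (11) to $\bar y$, noting that its right side is nonnegative. This gives
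$$\tilde V(s,\sigma)-\tilde V(s,\sigma')\le\sqrt T\,\delta\,\partial_\sigma V+O(\sqrt T\delta^2)\le\frac\theta{2\sqrt T}\sum_k\bar y_k\,\partial_k^2V+O(T^{1/3}\delta).$$
Subtract the second estimate from the first and sum over the rounds. Since $\sum\delta\le1$ and $\mathbb E\Theta=T$,
$$\mathbb E\tilde V(s^{\rm end},\sigma^{\rm end})\ge T+\sqrt T\,V(s^0,1)-o(\sqrt T).\tag{12}$$

**The clock runs out.** By the maximal inequality for nonnegative martingales, with probability $1-O(T^{-1/6})$ all the quantities $L-s_k-\tau$ stay below $T^{2/3}$. Call this event $E$. It has two consequences.

- Every realized stake is at most $T^{2/3}$. Indeed, a stake on $k$ raises $L-s_j-\tau$ by the same amount for $j\ne k$.
- Every $\theta$ is at most $2T^{2/3}$. Indeed, some $k$ has $r_k\le1/2$, and (3) applied to the $k$-th pair in (4) gives $\theta/2\le y_k(1-r_k)\le L-s_k-\tau$.

On $E$, for large $T$, the cap $T^{-1/6}$ is thus never active, and $\sigma^{\rm end}=(1-\sum\theta\bar\theta/T)_+$.

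Truncate each stake at $T^{2/3}$ and subtract its conditional mean, which is at most $\theta$. The resulting martingale has variance at most $T^{5/3}$. On $E$ the truncated stakes sum to $T$. By Chebyshev's inequality, $\Theta\ge(1-o(1))T$ with probability tending to one.

Finally, $\theta/\bar\theta\le1+K\theta/Y$, and there are at most $T$ rounds. The Cauchy–Schwarz inequality gives
$$\sum\theta\bar\theta\ge\frac{\Theta^2}{T+K\Theta/Y}.$$
The right side increases with $\Theta$, so $\sigma^{\rm end}\to0$ in probability. By (10) and (12),
$$\frac{L-T}{\sqrt T}\ge V(s^0,1)-(K+1)\gamma-o(1).$$
Letting $\gamma\to0$ proves the lemma. $\blacksquare$

## Appendix B. Proof of Lemma 9

The strategy chooses limits that imitate a control in (5). It computes prices by averaging over random continuations, as in Cover (1965). A small price correction pays for any stake left at the end.

Fix $n$, $\Lambda$ and $\gamma\in(0,1)$. Constants may depend on these and on $K$. Put
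$$m=\lfloor(1-\gamma)T/n\rfloor,\qquad J=nm,\qquad\theta=T/J,\qquad\ell=T/\sqrt J.$$
The main phase consists of $n$ blocks of $m$ rounds, which leaves at least $\gamma T$ rounds in reserve. By Theorem A and homogeneity, the reserve can absorb any stake $\tau$ with payout at most $(1+\varepsilon)\tau$ on each outcome, where $\varepsilon=O(T^{-1/2})$. Put $\eta=\varepsilon/(1+\varepsilon)$.

The bookmaker tracks a virtual state $\hat s\ge s$, initially zero. Define
$$F_i(s)=\ell\,\big((G^\Lambda_{1/n})^{n-i}\max\big)(s/\ell),\qquad0\le i\le n.$$

**Limits.** At the start of block $i$, choose a control $a$ attaining the minimum that defines $F_{i-1}(\hat s)$. Scaling $a$ down cannot increase the expectation of a convex function, so we may assume $\sum_ka_k^{-2}=1$. Put $\pi_k=a_k^{-2}$ and $y_k=\theta/\pi_k=O(1)$.

Let $Z^1,Z^2,\dots$ be independent, each equal to $y_ke_k-\theta\mathbf 1$ with probability $\pi_k$. These vectors have mean zero and covariance $\theta^2(\operatorname{diag}(a\odot a)-\mathbf 1\mathbf 1^\top)$. Define
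$$Q_j(s)=\mathbb E\,F_i(s+Z^1+\dots+Z^j).$$
Then $Q_j\in\mathcal C$ and $Q_j\ge\max$.

Adding an independent centered Gaussian multiple of $\mathbf 1$ does not change the expectation of a function in $\mathcal C$. The central limit theorem therefore gives, at the start of the block,
$$Q_m(\hat s)\le F_{i-1}(\hat s)+o(\sqrt T).\tag{13}$$
The error is uniform in $\hat s$ and $a$. This is because $F_i$ is 1-Lipschitz, and the convergence in Wasserstein distance is uniform over this compact family of bounded distributions.

**Prices.** When $j$ rounds of the block remain, put
$$p_k=\frac{Q_{j-1}(\hat s+y_ke_k)-Q_j(\hat s)}{y_k}.$$
Since $1/y_k=\pi_k/\theta$ and $\sum_k\pi_kQ_{j-1}(\hat s+y_ke_k)=Q_j(\hat s)+\theta$, we have $\sum_kp_k=1$. Also $y_kp_k=O(1)$. Some $p_k$ may be negative.

Each round will move $\hat s$ to $\hat s+q\odot y$ for some $q\in\Delta$. Let $A_t$ be the sum of $\langle q,y\odot p\rangle$ over the first $t$ rounds, and let $D_t=t\theta-A_t$. Convexity gives $Q_{j-1}(\hat s+q\odot y)\le Q_j(\hat s)+\langle q,y\odot p\rangle$. Together with (13), this shows that after $t$ rounds
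$$\max\hat s\le A_t+\rho,\qquad\text{where }\rho=F_0(0)+o(\sqrt T).\tag{14}$$

Let $g(D)=\frac12(D+\sqrt{D^2+T})$. In round $t$, put
$$\eta_t=\eta\,g'(D_{t-1}),\qquad r=(1-\eta_t)p+\eta_t\pi.$$
There are two cases.

- If $r\in\Delta^\circ$, post $r$ with limits $y\odot r$, and let the gambler determine $q$.
- If some $r_k\le0$, skip the round and update $\hat s$ and $A_t$ with $q=e_k$.

In both cases $s\le\hat s$ is preserved, and the money received is at least
$$\langle q,y\odot r\rangle=A_t-A_{t-1}+\eta_t(D_t-D_{t-1}).$$
The increments of $D$ are bounded, $g''=O(T^{-1/2})$, and $g(D)\ge D_+$. By Taylor's formula, $\sum_{i\le t}g'(D_{i-1})(D_i-D_{i-1})\ge(D_t)_+-O(\sqrt T)$. The total money $M_t$ received therefore satisfies
$$M_t\ge A_t+\eta(D_t)_+-O(1).\tag{15}$$

**The loss.** If the stake runs out during the main phase, the last, possibly partial, round adds $O(1)$ to the payouts. Then (14) and (15) bound the loss by $T+\rho+O(1)$.

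Otherwise $A_J=T-D_J$, and by (15) the remaining stake is at most $(1-\eta)D_J+O(1)$. After the reserve is used, the loss is at most
$$T-D_J+\rho+(1+\varepsilon)(1-\eta)D_J+O(1)=T+\rho+O(1).$$
Since $\ell/\sqrt T\to(1-\gamma)^{-1/2}$, letting $\gamma\to0$ and taking the infimum over $n$ and $\Lambda$ proves the lemma. $\blacksquare$

## Appendix C. Proof of Lemma 10

**The limit of the unit-round game.** For $\sigma>0$, let
$$f(x;s,\sigma)=e^{-\sigma\partial_x^2/2}\prod_k(x-s_k).$$
Let $g=-\partial f/\partial s_k$ be the corresponding polynomial with coordinate $k$ removed. Then $f=(x-s_k)g-\sigma g_x$. If $g$ has simple real roots $\lambda_i$, then
$$f/g=x-s_k-\sigma\sum_i(x-\lambda_i)^{-1}$$
increases from $-\infty$ to $+\infty$ on each of the $K$ intervals they determine. By induction, $f$ has simple real roots, and its largest root $W(s,\sigma)$ exceeds every root of $g$. Thus $W$ is smooth, and $W_k:=\partial W/\partial s_k=g/f_x>0$. Translation gives $\sum_kW_k=1$.

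The polynomial $f$ is affine in each $s_k$. Differentiating $f(W;s,\sigma)=0$ twice in $s_k$ gives
$$W_{kk}/W_k=-(f_{xx}W_k+2f_{xs_k})/f_x.$$
Since $\sum_kf_{s_k}=-f_x$ and $f_\sigma=-f_{xx}/2$, it follows that $\sum_kW_{kk}/W_k=f_{xx}/f_x=2\partial_\sigma W$.

The function $W$ has the same scaling as $U$ in (8). From now on write $W(s)=W(s,1)$ and $u(s)=U(s,1)$. The last identity becomes $\mathcal LW=0$, where
$$\mathcal L\varphi=\sum_k\varphi_{kk}/W_k+s\cdot\nabla\varphi-\varphi.$$

In (1), take $H=T$ and the state $\sqrt Ts$, and substitute $x=T+\sqrt T\zeta$. Up to a positive factor, the polynomial becomes
$$\big[e^{\partial_\zeta/\sqrt T}(1-\partial_\zeta/\sqrt T)\big]^T\prod_k(\zeta-s_k),$$
which converges coefficientwise to $f(\zeta;s,1)$. Unit rounds are an admissible closing rule, so Fact 1 and Lemma 8 give $u\le W$. Since $W(0)=\beta_K$, it suffices to show that the closed set $Z=\{u=W\}$ is empty.

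**A touching inequality.** Suppose that $\varphi$ is smooth, that $\varphi\ge u$ near $s$, and that $\varphi(s)=u(s)$. By (8) and (9),
$$u(s)\le\sqrt{1-\delta}\ \mathbb E\,u\Big(\frac{s+\sqrt\delta\,a\odot\xi}{\sqrt{1-\delta}}\Big).$$
Since $u$ is Lipschitz, points outside a fixed neighborhood of $s$ contribute $o(\delta)$. Bounding $u$ by $\varphi$ inside it and expanding as $\delta\to0$, we obtain at $s$
$$\varphi-s\cdot\nabla\varphi\le\sum_ka_k^2\varphi_{kk}\qquad\text{for all }a\in\mathcal A.\tag{16}$$
The choice $a_k^2=1/W_k(s)$ gives $\mathcal L\varphi(s)\ge0$.

**The set $Z$ is not all of $\mathbb R^K$.** Suppose $u=W$ everywhere. By (16) and $\mathcal LW=0$, the vector $\pi=\nabla W$ minimizes $\sum_kW_{kk}/\pi_k$ over $\Delta^\circ$. The first-order condition gives $W_{11}/W_1^2=W_{22}/W_2^2$ everywhere.

Set $s_3=\dots=s_K=-1/\epsilon$ and let $\epsilon\downarrow0$. Then $\epsilon^{K-2}f\to(x-s_1)(x-s_2)-1$, and $W$ stays bounded above by monotonicity. By the implicit function theorem, $W$ converges, together with its derivatives in $(s_1,s_2)$, to
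$$\tfrac12(s_1+s_2)+\sqrt{1+(s_1-s_2)^2/4}.$$
This limit has $W_{11}=W_{22}>0$, while $W_1$ and $W_2$ are distinct and positive for $s_1\ne s_2$. This is a contradiction.

**The set $Z$ is empty.** We use Hopf's proof of the strong maximum principle. Suppose $Z\ne\emptyset$. Since $Z$ is a proper closed set, some closed ball, with center $c$ and radius $\rho$, meets $Z$ in a single boundary point $s^*$. Let $\mathcal B$ be the closed ball of radius $\rho/2$ about $s^*$, and put
$$\psi(s)=e^{-\mu|s-c|^2}-e^{-\mu\rho^2}.$$
On $\mathcal B$ we have $\mathcal L\psi\ge e^{-\mu|s-c|^2}(\mu^2\rho^2-O(\mu))>0$ for large $\mu$.

On the compact part of $\partial\mathcal B$ where $\psi\ge0$, the function $W-u$ is bounded away from zero. So for small $\epsilon>0$, the function $W-u-\epsilon\psi$ is positive on all of $\partial\mathcal B$. It vanishes at $s^*$, and hence has an interior minimum $-\nu\le0$ in $\mathcal B$. At that point $\varphi=W-\epsilon\psi+\nu$ touches $u$ from above, yet $\mathcal L\varphi=-\epsilon\mathcal L\psi-\nu<0$. This contradicts (16). $\blacksquare$

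## Appendix D. Omitted Proofs for Section 3

*Proof of Proposition 2.* Unit rounds give the upper bound. For the lower bound, let $p_s(x)=\prod_k(x-s_k)$, and let $\lambda(s;w_1,\dots,w_H)$ be the largest root of $\prod_i(1-w_i\partial)\,p_s$. For $w\ge0$, the operator $1-w\partial$ preserves real-rootedness and does not decrease the largest root.

For a given sum of the $w_i$, equal values minimize $\lambda$. Srivastava and Trevisan (2018) prove this for $s=0$ by majorization. For general $s$, use the identity
$$\big(1-\tfrac{a+b}2\partial\big)^2Q=(1-a\partial)(1-b\partial)Q+\tfrac14(a-b)^2Q''.$$
If $Q$ is monic and real-rooted and $a,b\ge0$, then beyond the largest root of the first term, that term is positive and the second is nonnegative. Averaging two sizes therefore does not increase $\lambda$. Repeated averaging and continuity of roots prove the claim.

We now show by induction on $H$ that the loss from $(s,\tau)$ is at least $\lambda(s;\tau/H,\dots,\tau/H)$. When the game has ended, the loss is $\max s$, the largest root of $p_s$. Suppose the bookmaker opens a round of size $w$ with odds $r$. Then
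$$\sum_kr_k\,p_{s+(w/r_k)e_k}=(1-w\partial)p_s.$$
Apply $(1-w'\partial)^{H-1}$ to both sides, where $w'=(\tau-w)/(H-1)$; for $H=1$, apply the identity operator. An average of monic polynomials is positive beyond all their real roots. So for some $k$,
$$\lambda\big(s+(w/r_k)e_k;\,w',\dots,w'\big)\ge\lambda(s;w,w',\dots,w')\ge\lambda(s;\tau/H,\dots,\tau/H).$$
The gambler backs this outcome, which completes the induction. For $s=0$ and $\tau=H=T$, the bound equals $L^\star_{T,K}$ by Fact 1. $\blacksquare$

*Proof of Proposition 3.* A discrete strategy with at most $T-1$ changes is a $T$-round strategy for stake $N$ that closes only at integer times. Homogeneity gives the lower bound.

Conversely, take a $T$-round strategy for stake $N$ with loss $L$. Simulate it by spreading the $t$-th unit bet uniformly over $[t-1,t]$. For that bet, post $(1-\gamma)r+\gamma\mathbf 1/K$, where $r$ is the simulated quote in force just after time $t-1$. These odds change at most $T-1$ times.

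Fewer than $T$ unit intervals contain a closing time in their interior, and each of them pays at most $K/\gamma$. Every other interval pays at most $1/(1-\gamma)$ times its simulated payout. The loss is thus at most $L/(1-\gamma)+KT/\gamma$. The minimum over $\gamma\in(0,1)$ is $(\sqrt L+\sqrt{KT})^2$, which gives the upper bound. The final assertion follows from Theorem B, since $\sqrt{NT}=o(N/\sqrt T)$ when $N/T^2\to\infty$. $\blacksquare$
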